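# A Short Proof of Renegar's Condition Number Bound for the Barrier Method

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

### 1.1

Renegar [9] applied the barrier method to a reformulation of a conic system
$$Ax=b,\qquad x\in C, \tag{1}$$
which is assumed to stay consistent under small perturbations of $A$ and $b$. His main theorem concerns the operator that must be inverted to compute a Newton step. Near the central trajectory, the condition number of its square root exceeds the condition number of (1) by at most a factor of the order of the barrier parameter.

We give a proof of about a page, in the original Hilbert space setting and with explicit constants. Let $\lambda$ be the Lagrange multiplier at a point of the trajectory, and suppose the operator is small on a long vector $y$. Then $\lambda+y$ and $\lambda-y$ both certify that (1) is inconsistent, up to an error of the order of the barrier parameter. One of the two is at least as long as $y$, so a small rank-one change of the data turns it into an exact certificate.

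The main theorem requires only Sections 1.2–1.4 and 2. The remaining sections discuss earlier work and prove the companion estimates of [9]. Results 1.1–1.7 carry the same numbers as their counterparts in that report. We do not revisit its applications to the conjugate gradient method.

### 1.2

Let $X$ and $Y\neq\{0\}$ be real Hilbert spaces, let $A:X\to Y$ be bounded and linear, and let $b\in Y$. Let $C\subseteq X$ be a closed convex cone whose interior $C^\circ$ is dense in $C$. Write $\|(A,b)\|:=\max\{\|A\|,\|b\|\}$, and define
$$\rho:=\inf\{\|(\Delta A,\Delta b)\|;\ \text{no } x\in C \text{ satisfies } (A+\Delta A)x=b+\Delta b\},$$
$$\operatorname{relcond}(A,b):=\|(A,b)\|/\rho .$$
The hypothesis $\operatorname{relcond}(A,b)<\infty$ of [9] means that $\rho>0$. For an invertible operator $T$, put $\operatorname{relcond}(T):=\|T\|\,\|T^{-1}\|$.

### 1.3

We use the definition of a non-degenerate self-concordant barrier in the form given in [11]. Consider a $C^2$ functional on an open convex subset $D$ of a Hilbert space. Let $g_w$ and $H_w$ be its gradient and Hessian at $w$. Assume that $H_w$ is positive definite and invertible, and put $\|v\|_w:=\langle v,H_wv\rangle^{1/2}$. The functional is a *$\nu$-barrier* if, for all $w\in D$ and all vectors $u,v$,
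$$\delta:=\|u-w\|_w<1\quad\Longrightarrow\quad u\in D\ \text{ and }\ (1-\delta)\|v\|_w\le\|v\|_u\le\frac{\|v\|_w}{1-\delta}, \tag{2}$$
$$\langle g_w,v\rangle^2\le\nu\,\|v\|_w^2. \tag{3}$$

The reformulation in [9] involves the domains
$$D_{f'}:=\{(x,s);\ x\in C^\circ,\ \|x\|<1,\ 0<s<1\},\qquad D_f:=D_{f'}\times(0,2),$$
and the operators
$$\hat A(x,s):=Ax-sb,\qquad \bar A(x,s,t):=Ax-sb-t(A\check x-\tfrac12 b).$$
Here $\check x\in C^\circ$ is fixed and $\|\check x\|<1$. In [9] it is an analytic center, but any such point will do.

**Throughout, $f$ and $f'$ are arbitrary $\nu$-barriers with domains $D_f$ and $D_{f'}$.** Renegar starts from a self-concordant barrier $\phi$ for $C$ with parameter $O(K^2)$ and takes
$$f'(x,s)=\phi(x)-12\ln\big[(1-\|x\|^2)\,s\,(1-s)\big],\qquad f(x,s,t)=f'(x,s)-12\ln\big[t(2-t)\big].$$
A sum of barriers is a barrier, and the parameters add [5, §2.3]. This choice is therefore covered, with
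$$\nu=O(K^2+1).$$
The normalization of self-concordance is immaterial. Multiplying a barrier by a fixed constant changes only the constants in our bounds.

### 1.4

Let $c:=(0,0,1)$. For $\mu\ge0$, let $z_\mu$ be the solution of
$$\min\{\mu\langle c,w\rangle+f(w);\ w\in D_f,\ \bar Aw=0\}. \tag{4}$$
These points form the central trajectory. For $w\in D_f$, define
$$\operatorname{dist}(w,\mathrm{CentTraj}):=\inf_{\mu\ge0}\|z_\mu-w\|_w,\qquad N_w:=\bar AH_w^{-1}\bar A^T,$$
where the Hessian and the local norm are those of $f$. A Newton step for (4) at $w$ is found by solving a linear system with operator $N_w$.

**Theorem 1.1** *Suppose $\rho>0$, $w\in D_f$ and $\delta:=\operatorname{dist}(w,\mathrm{CentTraj})<1$. Then $N_w$ is invertible and*
$$\|N_w^{-1/2}\|\le\frac{2(\nu+1)}{(1-\delta)\,\rho}.$$

**Proof:** Given in §2. □

**Proposition 1.2** *For every $w\in D_f$ we have $\|N_w^{1/2}\|\le4\|(A,b)\|$.*

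**Proof:** Given in §3. □

**Corollary 1.3** *Under the hypotheses of Theorem 1.1,*
$$\operatorname{relcond}(N_w^{1/2})\le\frac{8(\nu+1)}{1-\delta}\operatorname{relcond}(A,b).$$

**Proof:** Multiply the two preceding bounds. □

In [9] the proximity hypothesis reads $\operatorname{dist}(w,\mathrm{CentTraj})=O(1)$, which there means that the distance is below a suitably small universal constant. Taking $\delta\le\frac12$, say, and $\nu=O(K^2+1)$ recovers the original statements.

### 1.5

The second group of results in [9] concerns the analytic center $z'$, which minimizes $f'$ on $D_{f'}\cap\ker\hat A$. Let $H'_w$ and $\|\cdot\|'_w$ be the Hessian and local norm of $f'$, and put
$$N'_w:=\hat A(H'_w)^{-1}\hat A^T .$$

**Theorem 1.4** *Suppose $\rho>0$, $w\in D_{f'}$ and $\delta:=\|z'-w\|'_w<1$. Then $N'_w$ is invertible and*
$$\|(N'_w)^{-1/2}\|\le\frac{2(\nu+1)}{(1-\delta)\,\rho}.$$

**Proof:** Given in §2. □

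**Theorem 1.5** *Suppose $\rho>0$, $w\in D_{f'}$, $\hat Az=0$ and $\delta:=\|z-w\|'_w<1$. Then $N'_w$ is invertible and*
$$\|(N'_w)^{-1/2}\|\ge\frac{1-\delta}{2\rho}.$$

**Proof:** Given in §4. □

**Proposition 1.6** *For every $w\in D_{f'}$ we have $\|(N'_w)^{1/2}\|\le2\|(A,b)\|$.*

**Proof:** Given in §3. □

**Corollary 1.7** *Under the hypotheses of Theorem 1.4,*
$$\operatorname{relcond}\big((N'_w)^{1/2}\big)\le\frac{4(\nu+1)}{1-\delta}\operatorname{relcond}(A,b)$$
*and*
$$\frac{1-\delta}{2}\operatorname{relcond}(A,b)\ \le\ \|(A,b)\|\,\|(N'_w)^{-1/2}\|\ \le\ \frac{2(\nu+1)}{1-\delta}\operatorname{relcond}(A,b).$$

**Proof:** Combine the three preceding results, with $z=z'$. □

### 1.6

Renegar's proof of Theorem 1.1 has three components.

1. A characterization of $\rho$ as the radius of the largest ball about the origin inside the image of a truncated cone [10, Theorem 3.5]. It rests on the Hahn–Banach theorem and is quoted without proof in [9].
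2. The containment theorem, also quoted, which places the domain of a barrier within local distance $O(\nu)$ of its unconstrained minimizer [5].
3. Two successive auxiliary barriers that make $z_\mu$ such a minimizer, with reductions that carry the conclusion back to $f$.

Later work offers substitutes for the third component. The containment theorem has a half-space form, valid at every point of the domain ([4, Theorem 4.2.5], [11, §2.3]). Peña and Renegar [8] obtained condition number bounds for another reformulation, a line continued in [12] and [1]. The argument in [1, §2.3] combines the first component with a theorem on perturbed right-hand sides. Peña [7] uses implicitly defined barriers, obtained by minimizing over the fibers of the constraint operator. That route requires showing that the resulting functional is a barrier and identifying its Hessian. (Our account of [7], [8] and [12] relies on abstracts, on [1] and on recollection, not on a line-by-line comparison.)

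These approaches ask which right-hand sides the constraint operator can attain. Answering that question in terms of $\rho$ requires separating a point from an image set, and the answer must then be converted back into a bound on $N_w$. We estimate $\langle y,N_wy\rangle$ directly, and the explicit vectors $\lambda\pm y$ take the place of the separating functional. No image set, auxiliary barrier or implicit barrier appears, and no theorem about barriers or about $\rho$ is quoted in the proof. Beyond (2) and (3), we use two one-variable integrals, a Lagrange multiplier and the nearest-point projection onto $C$.

The ingredients have clear precedents. Lemma 2.1 is the calculation behind the half-space containment theorem in [4], with the gradient term kept instead of discarded. Lemma 2.2 is the elementary half of the dual description of $\rho$; see [10] and Freund and Vera [2]. Rank-one infeasible perturbations are studied by Peña [6] and Lewis [3]. The optimality condition, a choice between two signs and the passage to $t=0$ all occur in Renegar's proof. Our contribution is the combination in §2.1, which makes the remaining machinery unnecessary.

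## 2 Proofs of Theorems 1.1 and 1.4

### 2.1

Put
$$S:=\{(x,s);\ x\in C,\ \|x\|\le1,\ 0\le s\le1\}.$$
This is the closure of $D_{f'}$, so $S\times\{0\}$ lies in the closure of $D_f$. We need one inequality about barriers and one about $\rho$.

**Lemma 2.1** *For a $\nu$-barrier with domain $D$, any $z\in D$ and any $u$ in the closure of $D$,*
$$\langle g_z,u-z\rangle+\|u-z\|_z\le2(\nu+1).$$

**Proof:** Given in Subsection 2.2. □

**Lemma 2.2** *For every $\eta\in Y$,*
$$\rho\,\|\eta\|\le\sup\{\langle\eta,Ax-sb\rangle;\ (x,s)\in S\}.$$

**Proof:** Given in Subsection 2.3. □

**Proof of Theorem 1.1:** The claimed bound is continuous in $\delta$. It is therefore enough to prove it with $\delta=\|z-w\|_w<1$, where $z=z_\mu$ for some $\mu\ge0$.

Since $Ax-sb=\bar A(x,s,0)$, Lemma 2.2 gives $\rho\|\eta\|\le\sqrt2\,\|\bar A^T\eta\|$ for all $\eta$. Hence the range of $\bar A^T$ is closed and equals $(\ker\bar A)^\perp$. Optimality of $z$ in (4) thus provides $\lambda\in Y$ with
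$$g_z+\mu c=\bar A^T\lambda .$$

Take any $y\in Y$ with $\langle y,N_wy\rangle^{1/2}\le1-\delta$, and any $u\in S\times\{0\}$. Because $\bar Az=0$, $\mu\ge0$ and $\langle c,u\rangle=0<\langle c,z\rangle$,
$$\langle\lambda,\bar Au\rangle=\langle g_z+\mu c,\,u-z\rangle\le\langle g_z,u-z\rangle. \tag{5}$$
By the Cauchy–Schwarz inequality and (2),
$$|\langle y,\bar Au\rangle|=|\langle\bar A^Ty,\,u-z\rangle|\le\langle y,N_wy\rangle^{1/2}\,\|u-z\|_w\le\|u-z\|_z. \tag{6}$$
Adding (5) and (6) and applying Lemma 2.1, we get, for both signs,
$$\langle\lambda\pm y,\,Ax-sb\rangle\le2(\nu+1)\qquad\text{for all }(x,s)\in S.$$
Lemma 2.2 now gives $\rho\|\lambda\pm y\|\le2(\nu+1)$. Since $2y=(\lambda+y)-(\lambda-y)$, it follows that $\rho\|y\|\le2(\nu+1)$.

By homogeneity,
$$\langle y,N_wy\rangle^{1/2}\ge\frac{(1-\delta)\,\rho}{2(\nu+1)}\,\|y\|\qquad\text{for all }y\in Y.$$
As $N_w$ is self-adjoint, this proves both its invertibility and the bound. □

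**Proof of Theorem 1.4:** Repeat the argument with $f',\hat A,z',S$ in place of $f,\bar A,z_\mu,S\times\{0\}$. The term $\mu c$ is absent, so (5) is an equality. Nothing else changes. □

### 2.2

**Proof of Lemma 2.1:** By continuity we may take $u\in D$. Let $d:=u-z$ and $r:=\|d\|_z$. For $0\le\tau\le1$, put
$$p(\tau):=\langle g_{z+\tau d},d\rangle,\qquad n(\tau):=\|d\|_{z+\tau d}.$$
Then $p'=n^2$, and $p^2\le\nu p'$ by (3). We must show that $p(0)+r\le2\nu+2$.

We have $r\,(1-\tau n(\tau))\le n(\tau)$. This is trivial if $\tau n(\tau)\ge1$. Otherwise it is the last inequality of (2), with base point $z+\tau d$ and second point $z$. Thus $n(\tau)\ge r/(1+\tau r)$, and
$$p(\tfrac12)-p(0)\ge\int_0^{1/2}\frac{r^2\,d\tau}{(1+\tau r)^2}=r-\frac{2r}{2+r}\ge r-2 .$$

It remains to check that $p(\frac12)\le2\nu$. If $p(\frac12)>0$, then $p$ is positive on $[\frac12,1]$ because it is nondecreasing, and
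$$\frac1{p(\frac12)}\ge\frac1{p(\frac12)}-\frac1{p(1)}=\int_{1/2}^1\frac{p'}{p^2}\,d\tau\ge\frac1{2\nu}.\qquad\square$$

### 2.3

**Proof of Lemma 2.2:** We may assume $\|\eta\|=1$. Let $M\ge0$ be the supremum, and let $q$ be the point of $C$ nearest to $A^T\eta$. Since $C$ is a closed convex cone,
$$\langle\eta,Ax\rangle\le\langle q,x\rangle\quad\text{for all }x\in C,\quad\text{with equality at }x=q. \tag{7}$$
Testing the supremum at $(q/\|q\|,0)$, if $q\ne0$, shows that $\|q\|\le M$. Testing it at $(0,1)$ shows that $\langle\eta,b\rangle\ge-M$.

For $\epsilon>0$, define
$$\Delta A\,x:=-\langle q,x\rangle\,\eta,\qquad \Delta b:=(M+\epsilon)\,\eta .$$
By (7), every $x\in C$ satisfies
$$\langle\eta,(A+\Delta A)x\rangle\le0<\langle\eta,b+\Delta b\rangle .$$
The perturbed system is therefore inconsistent, and $\rho\le\|(\Delta A,\Delta b)\|=M+\epsilon$. Let $\epsilon\downarrow0$. □

## 3 Proofs of Propositions 1.2 and 1.6

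As in [9], these bounds come from the boundedness of the domains. Let $w$ lie in the domain $D$ of a $\nu$-barrier, and let $L$ be a linear operator. If $\|v\|_w<1$, then $w\pm v\in D$ by (2), and $2Lv=L(w+v)-L(w-v)$. Consequently
$$\|Lv\|\le\|v\|_w\,\sup_{u\in D}\|Lu\|\qquad\text{for all }v. \tag{8}$$

**Proof of Proposition 1.2:** We have
$$\|N_w^{1/2}\|=\|\bar AH_w^{-1/2}\|=\sup\{\|\bar Av\|;\ \|v\|_w\le1\}.$$
For $(x,s,t)\in D_f$,
$$\|\bar A(x,s,t)\|=\|A(x-t\check x)-(s-\tfrac t2)b\|\le3\|A\|+\|b\|.$$
Now apply (8). □

**Proof of Proposition 1.6:** Argue in the same way, using $\|\hat Au\|\le\|A\|+\|b\|$ for $u\in D_{f'}$. □

## 4 Proof of Theorem 1.5

We use the standard contraction argument for the stability of a surjective operator.

**Proof of Theorem 1.5:** Lemma 2.2 gives $\rho\|\eta\|\le\sqrt2\,\|\hat A^T\eta\|$ for all $\eta$, so $N'_w$ is invertible. Put
$$\beta:=\|(N'_w)^{-1/2}\|,\qquad R:=(H'_w)^{-1}\hat A^T(N'_w)^{-1}.$$
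Then $\hat AR=I$ and $\|Ry\|'_w=\langle y,(N'_w)^{-1}y\rangle^{1/2}\le\beta\|y\|$.

Consider any perturbation with $\epsilon:=\|(\Delta A,\Delta b)\|<(1-\delta)/(2\beta)$, and let $E(x,s):=\Delta A\,x-s\,\Delta b$. We have $\|Eu\|\le2\epsilon$ for $u\in D_{f'}$. By (8), it follows that $\|Ev\|\le2\epsilon\|v\|'_w$ for all $v$.

The closed ball
$$B:=\{u;\ \|u-w\|'_w\le\delta+2\epsilon\beta\}$$
has radius less than $1$, so it lies in $D_{f'}$. By the two bounds on $E$, the map $u\mapsto z-REu$ sends $B$ into itself and has Lipschitz constant at most $2\epsilon\beta<1$ in the norm $\|\cdot\|'_w$. Its fixed point $u=(x,s)\in D_{f'}$ satisfies $\hat Au=-Eu$, that is,
$$(A+\Delta A)\,\frac xs=b+\Delta b,\qquad\frac xs\in C .$$
Every such perturbation thus leaves the system consistent. Hence $\rho\ge(1-\delta)/(2\beta)$. □

## References

[1] F. Cucker, J. Peña and V. Roshchina, "Solving second-order conic systems with variable precision," arXiv:1104.1352.

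[2] R.M. Freund and J.R. Vera, "Some characterizations and properties of the 'distance to ill-posedness' and the condition measure of a conic linear system," *Mathematical Programming* 86 (1999) 225–260.

[3] A.S. Lewis, "The structured distance to ill-posedness for conic systems," *Mathematics of Operations Research* 29 (2004) 776–785.

[4] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[5] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[6] J. Peña, "Understanding the geometry of infeasible perturbations of a conic linear system," *SIAM Journal on Optimization* 10 (2000) 534–550.

[7] J. Peña, "Two properties of condition numbers for convex programs via implicitly defined barrier functions," *Mathematical Programming* 93 (2002) 55–75.

[8] J. Peña and J. Renegar, "Computing approximate solutions for convex conic systems of constraints," *Mathematical Programming* 87 (2000) 351–383.

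[9] J. Renegar, "Condition numbers, the barrier method and the conjugate gradient method," Technical Report 1105, School of Operations Research and Industrial Engineering, Cornell University, 1994.

[10] J. Renegar, "Linear programming, complexity theory and elementary functional analysis," *Mathematical Programming* 70 (1995) 279–351.

[11] J. Renegar, *A Mathematical View of Interior-Point Methods in Convex Optimization*, SIAM, Philadelphia, 2001.

[12] J.C. Vera, J.C. Rivera, J. Peña and Y. Hui, "A primal-dual symmetric relaxation for homogeneous conic systems," *Journal of Complexity* 23 (2007) 245–261.
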